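# A short proof that the observed indegree predictor beats the random baseline

Claude

*Autonomous unpublished manuscript*

## Abstract

Methods for causal structure learning are usually judged against baselines. Richter, Bhamidi and Mukherjee (2023) proposed one such baseline, the observed indegree predictor (OIP), which ranks an unobserved edge by the number of known edges entering its target. Their main theorem states that, when edges with a common target are positively correlated, the OIP has expected AUC above one half on the edges between non-intervened nodes. We give a short, self-contained proof under the same hypotheses. The covariance assumption makes the probability of a parent set a strictly log-convex function of its size. The excess of the expected AUC over one half is then a positive combination of 2 × 2 determinants, each positive by log-convexity. A four-node example shows that the theorem does not extend to the set of all unobserved edges, a question left open in the original paper.

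**Keywords** Causal structure learning · Interventional data · Baselines · Log-convexity · Likelihood ratio order

## 1 Introduction

The aim of causal structure learning (CSL) is to recover from data a directed graph of cause-effect relationships. In gene perturbation studies, intervening on a node reveals one row of the edge matrix, and the rows of the other nodes have to be predicted. Predictions are commonly scored by the area under the ROC curve (AUC), for which random guessing gives 1/2.

Richter et al. (2023) argued that the revealed rows alone already allow one to do better. Their *observed indegree predictor* (OIP) scores a possible edge by the fraction of available interventions that affected its target. Their Theorem 3.5 shows, for a class of random graphs with positively correlated incoming edges, that its expected AUC exceeds 1/2.

The only earlier proof we know of is the original one, in displays (A1)–(A26) of that paper. It compares two observed indegrees by induction on the number of revealed rows. Each step splits into four cases, and the resulting four boundary terms need further comparisons. Here we compute the difference of the two relevant probabilities directly, as a sum of positive terms.

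The tools come from the literature on total positivity. Passing from local to global inequalities between products of probabilities is standard there (Karlin and Rinott 1980; see also Fallat et al. 2017, Proposition 3.5). So is the link between such inequalities and the likelihood ratio order (see Dümbgen and Mösching 2023, Corollary 17). Comparing two independent variables by interchanging their values is the classical way of using that order (Shanthikumar and Yao 1991). Positive dependence of infinite exchangeable binary sequences was studied by Burton and Dabrowski (1992), and recovering an exchangeable law from its moments is familiar from de Finetti's theorem (Feller 1971, Sect. VII.4). From Richter et al. (2023) we keep the idea of grouping the terms of the AUC by pairs of columns. The proof invokes no result from these works.

This note makes two contributions:

- *A short proof.* We derive Theorem 3.5 of Richter et al. (2023) from one elementary lemma about a single column and two identities.
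- *A limit to the theorem.* Under the same hypotheses, the conclusion can fail for the AUC on all unobserved edges. This answers the question in their Remark 3.6 negatively.

Section 2 fixes the notation, Sect. 3 states the results and Sect. 4 comments on the argument. All proofs are in Appendix A, and that of the main theorem is contained in Appendix A.1.

## 2 Notation and background

We use the set-up of Richter et al. (2023). A directed graph $G=(V,E)$ has nodes $v_1,\dots,v_p$ and edge matrix $E\in\{0,1\}^{p\times p}$, where $E[k,\ell]=1$ means that there is an edge from $v_k$ to $v_\ell$. The diagonal is fixed at 1 and plays no role, so by *column $\ell$* we mean the $p-1$ entries $(E[k,\ell])_{k\ne\ell}$.

A fixed non-empty set $\mathcal I\subset\{1,\dots,p\}$ indexes the available interventions. The off-diagonal entries in the rows $k\in\mathcal I$ form the *partial observation* $E_X$. The entries indexed by
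$$S_2:=\{[k,\ell]:k\notin\mathcal I,\ k\neq\ell\}$$
form the *unobserved part* $E_Y$. The observed and unobserved indegrees are
$$\deg_X^-(v_\ell):=\sum_{k\in\mathcal I,\ k\ne\ell}E[k,\ell],\qquad \deg_Y^-(v_\ell):=\sum_{k\notin\mathcal I,\ k\ne\ell}E[k,\ell].$$

**Definition 2.1** The OIP gives $[k,\ell]\in S_2$ the score
$$\Theta_{\mathrm{OIP}}[k,\ell]:=\frac{\deg_X^-(v_\ell)}{|\mathcal I\setminus\{\ell\}|}.$$

We use the AUC in its Wilcoxon–Mann–Whitney form, with ties counted as one half (Hanley and McNeil 1982; Richter et al. 2023, Eq. (2.4)).

**Definition 2.2** Let $S\subseteq S_2$ contain $n_1>0$ edges and $n_0>0$ non-edges of $G$. The AUC on $S$ of a family of scores $R$ is
$$AUC_S(R):=\frac12+\frac1{2n_0n_1}\sum_{\substack{e\in S\\E[e]=1}}\ \sum_{\substack{f\in S\\E[f]=0}}\operatorname{sgn}\big(R[e]-R[f]\big),\tag{2.1}$$
where $\operatorname{sgn}(0)=0$. For $S=\{[k,\ell]\in S_2:\ell\notin\mathcal I\}$ we write $AUC_{\mathcal I^C}$.

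**Assumption 2.3** The edge matrix $E$ is random and has the following properties.

1. Every off-diagonal entry is Bernoulli with the same parameter $q\in(0,1)$.
2. The columns are independent.
3. There are constants $\kappa_{N,J}>0$ such that, for all $0\le J\le p-3$ and all pairwise distinct $\ell,k,k',k_1,\dots,k_J$, almost surely
$$\operatorname{Cov}\Big(E[k,\ell],E[k',\ell]\ \Big|\ (E[k_j,\ell])_{j=1}^J\Big)=\kappa_{N,J},\qquad N:=\sum_{j=1}^JE[k_j,\ell].\tag{2.2}$$

**Remark 2.4** These are the hypotheses of Theorem 3.5 in Richter et al. (2023), with two conventions made explicit. First, (2.2) concerns off-diagonal entries of one column. Second, their statement phrases independence in terms of entries from different columns, while their proof uses independence of the columns themselves (see the text before their (A15)). We follow the proof, because the theorem would be false if such entries were only pairwise independent (Appendix A.3).

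## 3 Theory

We first state the main theorem and then consider its extension to all of $S_2$.

### 3.1 Observed indegree predictor

**Theorem 3.1** (Richter et al. 2023, Theorem 3.5) *Let Assumption 2.3 hold. Let $M_Y$ be any value of $E_Y$ that has positive probability and for which $\deg_Y^-$ is not constant on $\{v_\ell:\ell\notin\mathcal I\}$. Then*
$$\mathbb E\big[AUC_{\mathcal I^C}(\Theta_{\mathrm{OIP}})\ \big|\ E_Y=M_Y\big]>\frac12 .$$

The proof, in Appendix A.1, shows that every configuration of a column with $s$ ones has the same probability $w_s$, and that $w_sw_{s+2}>w_{s+1}^2$. For two columns, it is therefore more likely that the larger observed indegree goes with the larger unobserved indegree than with the smaller one.

### 3.2 Extensions

Remark 3.6 of Richter et al. (2023) leaves open whether the theorem holds for the AUC on all of $S_2$, and suggests that further assumptions may be required. They are indeed required.

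**Proposition 3.2** *For $p=4$ and $\mathcal I=\{1,2\}$ there are a distribution of $E$ and a value $M_Y$ that satisfy the hypotheses of Theorem 3.1 and for which*
$$\mathbb E\big[AUC_{S_2}(\Theta_{\mathrm{OIP}})\ \big|\ E_Y=M_Y\big]<\frac12 .$$

The example, in Appendix A.2, uses the fact that the scores of intervened and non-intervened targets are averages of different numbers of entries. Two such averages can have the same mean while one exceeds the other more often than the reverse.

## 4 Discussion

The simplification comes from determining the law of a whole column before splitting it into an observed and an unobserved part. Conditioning on $y$ unobserved edges then merely shifts the sequence $(w_s)$ by $y$, so one formula covers every number of revealed rows. The exchangeability of a column, which the original proof uses as a consequence of the construction, is derived along the way. No latent variable representation is assumed.

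The proof uses (2.2) in only two cases: when all conditioning entries equal 1, and when all other entries of the column are conditioned on. We have not determined which additional assumptions would give the conclusion on all of $S_2$.

## Appendix A: Proofs

### Appendix A.1: Proof of Theorem 3.1

The hypotheses require one index inside $\mathcal I$ and two outside, so $p\ge3$. We begin with the law of a single column.

**Lemma 1** *Under Assumption 2.3 there are numbers $w_0,\dots,w_{p-1}$ such that, in every column, each configuration with exactly $s$ ones has probability $w_s$. For all integers $a>b\ge0$ and $y>y'\ge0$ with $a+y\le p-1$,*
$$w_{a+y}\,w_{b+y'}>w_{b+y}\,w_{a+y'}.\tag{A1}$$

*Proof* The probability that $J$ given entries of a column all equal 1 is a positive number $\mu_J$ depending only on $J$. Indeed, $\mu_0=1$ and $\mu_1=q$. If the claim holds for $J$ and $J+1$, then (2.2) with $N=J$ shows that any $J+2$ entries of a column all equal 1 with probability
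$$\mu_J\big(\kappa_{J,J}+(\mu_{J+1}/\mu_J)^2\big)>0.$$
By inclusion–exclusion, each configuration with $s$ ones therefore has probability
$$w_s:=\sum_{j=0}^{p-1-s}(-1)^j\binom{p-1-s}{j}\mu_{s+j}.$$

Now prescribe all but two entries of a column, with $s$ ones among them, where $0\le s\le p-3$. This event has probability $Z_s:=w_s+2w_{s+1}+w_{s+2}$. If $Z_s>0$, then (2.2) for the two remaining entries reads
$$0<\frac{w_{s+2}}{Z_s}-\Big(\frac{w_{s+1}+w_{s+2}}{Z_s}\Big)^2=\frac{w_sw_{s+2}-w_{s+1}^2}{Z_s^2}.\tag{A2}$$
This applies to every $s$: we have $Z_{p-3}\ge w_{p-1}=\mu_{p-1}>0$, and (A2) at $s\ge1$ forces $w_s>0$, hence $Z_{s-1}>0$.

For $p=3$, the only instance of (A1) is $w_2w_0>w_1^2$, which is (A2). For $p\ge4$, (A2) shows that all $w_s$ are positive and that $w_{s+1}/w_s$ is strictly increasing in $s$. Thus $w_{a+y}/w_{b+y}=\prod_{s=b}^{a-1}(w_{s+y+1}/w_{s+y})$ is strictly increasing in $y$, which is (A1). ∎

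*Proof of Theorem 3.1* Condition throughout on $E_Y=M_Y$. Put $n:=|\mathcal I|$ and $m:=p-1-n$. For $\ell\notin\mathcal I$ write $x_\ell:=\deg_X^-(v_\ell)$, which is random, and $y_\ell:=\deg_Y^-(v_\ell)$, which is fixed.

The unobserved part of column $\ell$ consists of $y_\ell$ edges and $m-y_\ell$ non-edges, all with score $x_\ell/n$. As the $y_\ell$ are not all equal, $n_0,n_1>0$. With $\ell,\ell'$ ranging outside $\mathcal I$, Eq. (2.1) gives
$$\begin{aligned}2n_0n_1\Big(AUC_{\mathcal I^C}(\Theta_{\mathrm{OIP}})-\frac12\Big)&=\sum_{\ell,\ell'}y_\ell(m-y_{\ell'})\operatorname{sgn}(x_\ell-x_{\ell'})\\&=m\sum_{\ell,\ell':\,y_\ell>y_{\ell'}}(y_\ell-y_{\ell'})\operatorname{sgn}(x_\ell-x_{\ell'}),\end{aligned}\tag{A3}$$
where the second line combines the terms $(\ell,\ell')$ and $(\ell',\ell)$.

The event $E_Y=M_Y$ constrains each column separately, so the $x_\ell$ remain independent. By Lemma 1, $x_\ell$ takes the value $a\in\{0,\dots,n\}$ with probability $c_\ell\binom na w_{a+y_\ell}$, where $c_\ell>0$ is a normalizing constant. Let $y_\ell>y_{\ell'}$. Pairing the outcome $(a,b)$ of $(x_\ell,x_{\ell'})$ with $(b,a)$ gives
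$$\mathbb E\big[\operatorname{sgn}(x_\ell-x_{\ell'})\big]=c_\ell c_{\ell'}\sum_{0\le b<a\le n}\binom na\binom nb\big(w_{a+y_\ell}w_{b+y_{\ell'}}-w_{b+y_\ell}w_{a+y_{\ell'}}\big).\tag{A4}$$
This is positive by (A1), since $n\ge1$. The last sum in (A3) is non-empty, and each of its terms has positive expectation. The theorem follows. ∎

### Appendix A.2: Proof of Proposition 3.2

*Proof* We use a latent network model of the kind considered by Richter et al. (2023). For $0<\varepsilon<1/4$, draw $z_1,\dots,z_4$ independently and uniformly from $\{1/4-\varepsilon,\,1/4+\varepsilon\}$. Given these, draw the off-diagonal entries $E[k,\ell]$ independently as Bernoulli variables with parameter $z_\ell$.

The covariance in (2.2) is the posterior variance of $z_\ell$. The posterior weights of its two values $z$ are proportional to $z^N(1-z)^{J-N}$, so this variance is positive and depends only on $N$ and $J$. Hence Assumption 2.3 holds with $q=1/4$.

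Let $M_Y[3,4]=0$ and let the other five entries of $M_Y$ equal 1. Then $\deg_Y^-(v_3)=1\neq0=\deg_Y^-(v_4)$. Writing $R_\ell$ for the OIP score in column $\ell$, we have
$$AUC_{S_2}(\Theta_{\mathrm{OIP}})=\frac12+\frac{2\operatorname{sgn}(R_1-R_4)+2\operatorname{sgn}(R_2-R_4)+\operatorname{sgn}(R_3-R_4)}{10}.$$

As $\varepsilon\to0$, the law of $E_X$ given $E_Y=M_Y$ converges to that of independent Bernoulli$(1/4)$ entries. In this limit the last sign has mean zero by symmetry. Each of $R_1,R_2$ is a single entry and $R_4$ is the average of two, so each of the first two signs has mean
$$\frac14\cdot\frac{15}{16}-\frac34\cdot\frac7{16}=-\frac3{32}.$$
The conditional expectation of the AUC thus tends to $\frac12-\frac4{10}\cdot\frac3{32}=\frac{37}{80}$, and it is below $1/2$ for all sufficiently small $\varepsilon>0$. ∎

### Appendix A.3: Example for Remark 2.4

Let $p=3$ and $\mathcal I=\{1\}$, and recode the values $0,1$ as $-1,1$. Give $(E[1,2],E[3,2],E[1,3],E[2,3])$ the value $(a,b,a',b')\in\{-1,1\}^4$ with probability
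$$\frac1{16}\Big(1+\frac{ab+a'b'}8+\frac{(a-a')bb'}4\Big).$$
Let column 1 be independent of these entries and have the same law as column 2.

Summing out variables shows that any two entries from different columns are independent. It also shows that parts 1 and 3 of Assumption 2.3 hold, with $q=1/2$ and $\kappa_{0,0}=1/32$ in the original coding. Given $b=1$ and $b'=-1$, however, the events $a>a'$ and $a<a'$ have probabilities $3/16$ and $5/16$. The conditional expectation of $AUC_{\mathcal I^C}(\Theta_{\mathrm{OIP}})$ is then $7/16<1/2$.
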